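\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\uoi}{UoI_{Robust}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Union of Intersections (UoI) for Optimal Feature Selection from Corrupted and Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Large scientific data sets contain heavy-tailed measurements and faulty records, and a list of selected features can be trusted only if it withstands both. The main theorem of Bouchard et al.\ on Union of Intersections (UoI) treats clean, light-tailed data with $n$ samples, $p$ features and $s$ non-zero coefficients. It states that no null feature is selected and that every coefficient above order $\sigma s^{5/2}\sqrt{\log p/n}$ is found. We show that a change of loss function lowers this threshold to $\sigma(\sqrt{\log p/n}+\eps)$, where a fraction $\eps$ of the rows may be corrupted in both features and response. The features need only four moments and have an unknown, well-conditioned covariance. The noise needs no moments. The algorithm ($\uoi$) runs in polynomial time, and its squared error is of order $\sigma^2s(\log p/n+\eps^2)$. Both orders are optimal among all procedures that avoid false positives. The best earlier polynomial-time thresholds we know of for an unknown general covariance are $\sigma\sqrt\eps$, and $\sigma\eps^{3/4}$ for Gaussian features.
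\end{abstract}

\section{Introduction}

A scientist who fits a sparse regression usually wants three things. Every reported feature should be real, every feature with an appreciable effect should be reported, and the fitted model should predict well. Bouchard et al.\ \cite{UoI} proposed Union of Intersections (UoI) with these aims. Following the Bolasso \cite{Bach} and stability selection \cite{MB}, it intersects supports across resamples. It then averages unpenalized fits chosen by validation. Their Theorem~1 assumes light-tailed features, Gaussian noise, constant sparsity $s$ and a sparse Riesz condition of order $s^2$. It asserts that there are no false positives, that all coefficients above order $\sigma s^{5/2}\sqrt{\log p/n}$ are selected, and that the squared prediction error is of order $\sigma^2\log p/n$, with a factor $s^7$ in the proof.

For clean data, the best possible threshold is well understood. With independent features, the order $\sigma\sqrt{\log p/n}$ is attained in polynomial time \cite{NT} and even in nearly linear time \cite{CLTZ}. With correlated sub-Gaussian features and $n\gtrsim s^2\log p$, it is attained by thresholding a debiased Lasso \cite{ZZ,JM}. For smaller $n$ and unknown covariance, inference on a single coefficient meets a barrier of order $\sigma s\log p/n$ \cite{CG}.

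Less is known when a fraction $\eps$ of the rows is corrupted. The support recovery guarantee of \cite{CCM} needs independent features and $\eps$ below about $s^{-1/2}$. Regression depth has Euclidean error of order $\sigma(\sqrt{s\log p/n}+\eps)$ \cite{Gao}, but no polynomial-time algorithm for it is known. The efficient estimators of \cite{BDLS,LSLC} need a known or sparse covariance. For a general unknown covariance, the strongest results we know are those of Liu and Novikov \cite{LN}. Up to logarithms in the sample size, they obtain Euclidean error $O(\sigma\sqrt\eps)$ from $s^2/\eps$ samples, and $O(\sigma\eps^{3/4})$ from $s^4/\eps^3$ samples when the features are Gaussian. Thresholding their estimators gives selection thresholds of the same orders. Statistical query lower bounds \cite{DKS,LN} suggest that an efficient algorithm needs about $s^4$ samples to bring the Euclidean error below $\sigma\sqrt\eps$.

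In this paper we show that feature selection is not subject to this barrier. We prove the three conclusions of \cite[Theorem~1]{UoI} with the optimal threshold $\sigma(\sqrt{\log p/n}+\eps)$, for a polynomial-time UoI algorithm and for growing $s$. A sample of size $n\gtrsim s^2\log p$ suffices under Huber or total variation contamination. Against an adversary who sees all the data, $n\gtrsim\min\{s^4,s^2/\eps^2\}\log p$ suffices. We assume no sparsity of the covariance or its inverse, and no lower bound on the non-zero coefficients.

\section{Union of Intersections with a Robust Loss}
\label{sec:method}

The clean data are independent copies $(\bar x_i,\bar y_i)\in\R^p\times\R$, $i\le n$, with
\[
\bar y_i=\bar x_i^T\beta+\xi_i,\qquad S=\supp(\beta),\qquad |S|\le s,
\]
where $s\ge1$. We observe rows $(x_i,y_i)$, at most $\eps n$ of which differ from the clean ones. The algorithm is given $s$, $\eps$, a noise scale $\sigma$, a regularity constant $K\ge1$ and a failure probability $\delta\in(0,1)$. We describe it in units in which $\sigma=1$.

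\textbf{The Basic Framework.}
UoI has a selection module, which uses $B_1$ resamples, and an estimation module, which uses $B_2$ pairs of training and evaluation samples. We keep both modules and replace the squared loss on a resample $I\subseteq\{1,\dots,n\}$ by a convex, piecewise linear loss $L_I$. Write $\av(f_i)=|I|^{-1}\sum_{i\in I}f_i$ and set
\[
\ell=\log\frac{16p(B_1+B_2)}{\delta},\qquad \gamma=\sqrt{\ell/n},\qquad r=\sqrt{\eps+s\gamma^2},\qquad M=16K^5 .
\]
Let $\rho=\log\cosh$ and $\psi=\rho'=\tanh$. The loss is built in five steps, with constants $C_1,C_2$ that depend only on $K$.
\begin{enumerate}
\item \emph{Clip.} Let $z_i$ be $x_i$ with every entry clipped to $[-\gamma^{-1/2},\gamma^{-1/2}]$.
\item \emph{Filter.} If $\eps=0$, put $a_i=1$. Otherwise maximize $\av(a_i)$ over $a\in[0,1]^I$ and symmetric matrices $\Delta$, subject to
\[
\av(a_iz_iz_i^T)\preceq K^2\,\mathrm{Id}+\Delta,\qquad \max_{j,k}|\Delta_{jk}|\le C_1\gamma .
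\]
\item \emph{Pilot.} Let $b^0$ minimize $\av\big(a_i\rho(y_i-z_i^Tb)\big)+C_2\,r s^{-1/2}\|b\|_1$.
\item \emph{Balance.} For each $j\le p$, let $u^j$ minimize
\begin{equation}\label{eq:node}
M\av\big(a_i\rho(z_i^Tu)\big)-u_j+\frac{\|u\|_1}{4s}
\end{equation}
over $u\in\R^p$, and put $w_{ij}=Ma_i\psi(z_i^Tu^j)$.
\item \emph{Linearize.} Put $\hat\xi_i=y_i-z_i^Tb^0$, $\hat\alpha=\av(a_i\psi'(\hat\xi_i))$ and $\tilde y_i=z_i^Tb^0+\psi(\hat\xi_i)/\hat\alpha$. Define
\[
L_I(b)=\max_{j\le p}\big|\av\big(w_{ij}(\tilde y_i-z_i^Tb)\big)\big| .
\]
\end{enumerate}
Ties in Steps 2 and 4 are broken using the features alone, and any undefined quantity is set to zero.

\textbf{Innovations in the Loss.}
Steps 1--3 follow earlier work on clipping, semidefinite filtering and penalized Huber-type regression \cite{BDLS,PJL,DKLP,SF,LN}. They give a pilot with error of order $r$, which contains $\sqrt\eps$. Step~5 is a one-step correction in the sense of Bickel \cite{Bickel}. In fixed dimension, it is known that one bounded-influence step can improve the order of the contamination bias \cite{SY}. Approximately inverting the design by weights comes from \cite{JN,ZZ,JM}, and the sup-norm analysis of the Dantzig selector that we use comes from \cite{Lounici}.

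The new ingredient is Step~4. For $p\gg n$ and any covariance obeying a sparse Riesz condition, it produces weights that are uniformly bounded and that invert the \emph{corrupted} design to accuracy $1/(4s)$. Since both the weights and the score are bounded, corrupted rows cost only $O(\eps)$. The error of the pilot enters only through its square, which the filter controls on corrupted rows as well as clean ones.

\textbf{The $\uoi$ Algorithm.}
The input includes a finite grid $\Lambda$ of regularization parameters.

\emph{Model selection.} For each of $B_1$ resamples $I$ and each $\lambda\in\Lambda$, minimize $\|b\|_1$ subject to $L_I(b)\le\lambda$, and record the set $\{j:|b_j|>4\lambda\}$. Let $\hat S_\lambda$ be the intersection of these $B_1$ sets.

\emph{Model estimation.} For each of $B_2$ pairs $(T,E)$ and each $\lambda\in\Lambda$, minimize $L_T$ over the vectors supported in $\hat S_\lambda$. For each pair, keep the fit with the smallest $L_E$. Return the average $\hat\beta$ of the $B_2$ kept fits.

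Each resample requires one semidefinite program, $p+1$ penalized convex regressions and at most $|\Lambda|$ linear programs. All are of polynomial size, and as usual we treat them as solved exactly.

\section{Results}

\subsection{Methods}

We use four assumptions. The first describes the clean data and the second the corruption. The third is a population form of the sparse Riesz condition of \cite{UoI}, at the same order $s^2$. Its lower bound is stated in $L_1$; by H\"older's inequality it follows from the usual $L_2$ bound when sparse linear forms have bounded fourth moments. The last assumption concerns the resampling. The constant $C_0$ depends only on $K$.

\medskip\noindent\textbf{Assumptions:}
\begin{itemize}
\item[(A1)] $\E\bar x_{ij}^4\le K^4$ for all $j$. The noise $\xi_i$ is symmetric and independent of $\bar x_i$, and $\Pr(|\xi_i|\le\sigma)\ge1/K$.
\item[(A2)] At most $\eps n$ rows are corrupted, where $0\le\eps\le1/C_0$, and one of the following holds.
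\begin{itemize}
\item[(i)] The observed design $(x_i)_{i\le n}$ is independent of $(\xi_i)_{i\le n}$, and $n\ge C_0s^2\ell$. The corruption of the responses may depend on all the data.
\item[(ii)] The corruption is arbitrary, and $n\ge C_0s^2\ell\,\min\{s,1/\eps\}^2$.
\end{itemize}
\item[(A3)] For every $v$ with at most $m=\lceil C_0s^2\rceil$ non-zero entries,
\[
\E|\bar x_i^Tv|\ge\|v\|_2/K,\qquad \E(\bar x_i^Tv)^2\le K^2\|v\|_2^2 .
\]
If $\eps>0$, the second inequality holds for all $v$.
\item[(A4)] Every resample is a subset of at least $n/K$ rows, drawn independently of the clean and observed data.
\end{itemize}

\subsection{Model Selection and Estimation: Control of False Positives and False Negatives under Corruption}

\begin{theorem}\label{thm:main}
For every $K\ge1$ there are constants $C_0,C_1,C_2,C_3$ with the following property. Assume (A1)--(A4), and let the smallest point of $\Lambda$ be
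\[
\lmin=C_3\,\sigma\big(\sqrt{\ell/n}+\eps\big).
\]
Then, with probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[(a)] \textbf{Model selection step:} For every $\lambda\in\Lambda$,
\[
\{j:|\beta_j|>8\lambda\}\subseteq\hat S_\lambda\subseteq S .
\]
\item[(b)] \textbf{Model estimation step:}
\[
\{j:|\beta_j|>30\lmin\}\subseteq\supp(\hat\beta)\subseteq S .
\]
\item[(c)] \textbf{Estimation accuracy:} $\|\hat\beta-\beta\|_\infty\le30\lmin$ and, with $\Sigma=\E\bar x_i\bar x_i^T$,
\[
K^{-2}(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\le\|\hat\beta-\beta\|_2^2\le900\,s\lmin^2 .
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Comments:}
\begin{itemize}
\item[(a)] \textbf{Comparison.} If $B_1$, $B_2$ and $1/\delta$ are polynomial in $p$, then $\ell\asymp\log p$. At $\eps=0$ the theorem removes the factor $s^{5/2}$ from the threshold of \cite{UoI} and reduces $s^7$ to $s$ in the error. Their probability bound decays geometrically in $B_2$, whereas here $B_2$ enters only through $\ell$. For $\eps>0$ and $n\gtrsim s^2\ell/\eps^2$, the threshold under arbitrary corruption is $O(\sigma\eps)$. This is smaller than the $\sigma\eps^{3/4}$ of \cite{LN}, and it needs fewer samples and no Gaussianity.

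\item[(b)] \textbf{Contamination models.} Case (A2)(i) covers independent rows from any law $P$ within total variation distance $\eps/4$ of the clean law. To see this, couple $x_i$ maximally with $\bar x_i$ and draw $\xi_i$ independently. The law of $(x_i,x_i^T\beta+\xi_i)$ is within $\eps/2$ of $P$ and has the same first marginal. So, given $x_i$, we can couple $y_i$ maximally with $x_i^T\beta+\xi_i$. Each row is then corrupted with probability at most $3\eps/4$, and the budget $\eps n$ is exceeded with probability at most $e^{-c\eps n}$ for an absolute $c>0$.

\item[(c)] \textbf{The global bound in (A3).} It is used only to make the filter feasible. It can be dropped if the matrix inequality of Step~2 is imposed on each $m\times m$ principal submatrix instead, since \eqref{eq:Q} below then follows from \eqref{eq:blocks}. That variant runs in polynomial time for constant $s$, the setting of \cite{UoI}.
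\end{itemize}

\subsection{$\uoi$ has the Optimal Threshold and the Optimal Error}

The next result applies to every estimator, efficient or not. Its model satisfies (A1) and (A3) with $K=2$, and its adversary leaves the features unchanged.

\begin{theorem}\label{thm:lower}
Let $\bar x_i\sim N(0,\mathrm{Id})$, $\xi_i\sim N(0,\sigma^2)$ and $p\ge\max\{2s,64\}$. Suppose that an estimator $\hat b$ satisfies $\Pr(\supp\hat b\subseteq\supp\beta)\ge3/4$ for every $\beta$ with at most $s$ non-zero entries and every corruption of at most $\eps n$ responses. Put
\[
t=\frac{\sigma}{4}\max\big\{\sqrt{\log p/n},\ \eps\big\}.
\]
Then there is a $\beta$ with $s$ non-zero entries, all equal to $t$, such that on clean data $\hat b$ misses at least $s/4$ of them with probability at least $1/3$. On that event $\|\hat b-\beta\|_2^2\ge st^2/4$.
\end{theorem}

Thus, when $\ell\asymp\log p$, parts (b) and (c) of Theorem~\ref{thm:main} can be improved only in their constants. In particular, the term $s\eps^2$ is forced by the absence of false positives. Estimators that allow them can have smaller Euclidean error \cite{Gao,LN}.

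\section{Discussion}

With an unknown covariance, it appears computationally hard to estimate the whole vector $\beta$ to Euclidean accuracy $\sigma\eps$ from about $s^2$ samples. Theorem~\ref{thm:main} shows that each coordinate can nevertheless be estimated to that accuracy, which is all that selection needs. The gain comes from the loss and holds already for $B_1=B_2=1$; the intersections and unions preserve it. The theorem makes no claim about UoI with least squares, where one corrupted response can move a fit arbitrarily far.

Several limitations remain. The grid must start at $\lmin$, which depends on $\sigma$, $K$ and $\eps$, and the loss uses a bound on $s$. The constants have not been optimized. We do not know whether $n\gtrsim s^2\log p$ suffices for every $\eps$ when the corrupted features may depend on the noise.

\appendix
\section{Additional Material}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:pf} states three lemmas and deduces Theorem~\ref{thm:main}. Sections~\ref{sec:l1}--\ref{sec:l3} prove the lemmas, and Section~\ref{sec:low} proves Theorem~\ref{thm:lower}.

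\subsection{Notation and Standard Inequalities}
\label{sec:not}

We take $\sigma=1$, condition on the resamples, and fix one resample $I$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $K$. They never depend on $C_0$, which is chosen last and sufficiently large. Put
\[
\theta=\sqrt\gamma+m^{-1/2},\qquad \kappa=\frac1{8K^5}=\frac2M,\qquad \phi(t)=\min\{|t|,1\}.
\]
In both cases of (A2),
\begin{equation}\label{eq:small}
s\gamma\le C_0^{-1/2},\qquad \sqrt s\,\gamma\le r,\qquad r^2\le\min\{2/C_0,\ \eps+\gamma\},\qquad \theta\le2/\sqrt s .
\end{equation}
The functions $|\psi|$, $\psi'$ and $|\psi''|$ are bounded by $1$. Moreover $\psi'$ is positive and decreasing in $|t|$, and $\rho(t)\ge|t|-1$.

Let $\bar z_i$ be the clipped version of $\bar x_i$. Let $\mathcal B\subseteq I$ consist of the corrupted rows and the rows in which $\bar x_{ij}$ is clipped for some $j\in S$. Outside $\mathcal B$ we have $z_i=\bar z_i$ and $y_i=z_i^T\beta+\xi_i$. Define
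\[
G=\{i\in I\setminus\mathcal B:|\xi_i|\le1\},\qquad
Q(v)^2=\av\big(a_i(z_i^Tv)^2\big)+\av\big((\bar z_i^Tv)^2\big),\qquad h=\beta-b^0 .
\]
If a vector $v$ is split into blocks $v^1,v^2,\dots$ of $m$ entries, in decreasing order of magnitude, then
\begin{equation}\label{eq:blocks}
\textstyle\sum_{k\ge2}\|v^k\|_2\le\|v\|_1/\sqrt m .
\end{equation}

We use the inequalities of Hoeffding and Bernstein and the following standard facts \cite{BLM}. For a class $\mathcal F$ of functions of a clean row, let $\mathfrak R(\mathcal F)=\E\sup_f|\av(\varsigma_if_i)|$, where the $\varsigma_i$ are independent random signs. If the functions are bounded by $1$, then symmetrization and bounded differences give, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:unif}
\sup_{f\in\mathcal F}|\av(f_i)-\E f|\le2\mathfrak R(\mathcal F)+C\gamma .
\end{equation}
By the contraction principle, composing with $1$-Lipschitz maps that vanish at zero multiplies $\mathfrak R$ by at most $2$, even if the maps depend on the row. Finally, $\E\bar z_{ij}^2\le K^2$ and $|\bar z_{ij}|\le\gamma^{-1/2}$, so Bernstein's inequality gives
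\begin{equation}\label{eq:rad}
\mathfrak R\big(\{\bar z^Tv:\|v\|_1\le R\}\big)=R\,\E\|\av(\varsigma_i\bar z_i)\|_\infty\le CR\gamma .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pf}

The first lemma describes the filtered design and the pilot.

\begin{lemma}\label{lem:design}
Fix $D\ge16$, and let $C_0$ be large in terms of $K$ and $D$. With probability at least $1-4e^{-\ell}$ the following hold, with constants that do not depend on $D$. For all $v$,
\begin{equation}\label{eq:Q}
Q(v)\le C(\|v\|_2+\theta\|v\|_1).
\end{equation}
For all real arrays $(f_i)$ and $(\bar f_i)$ that agree outside $\mathcal B$,
\begin{equation}\label{eq:transfer}
|\av(a_if_i)-\av(\bar f_i)|\le
\begin{cases}
Cr^2&\text{if }|f_i|,|\bar f_i|\le1\text{ for all }i,\\
CrQ(v)&\text{if }|f_i|\le|z_i^Tv|\text{ and }|\bar f_i|\le|\bar z_i^Tv|\text{ for all }i.
\end{cases}
\end{equation}
For all $v$ with $\|v\|_2=1$ and $\|v\|_1\le Ds$,
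\begin{equation}\label{eq:sb}
\av\big(a_i1_{\{i\in G\}}\phi(z_i^Tv)\big)\ge\kappa .
\end{equation}
The pilot satisfies
\begin{equation}\label{eq:pilot}
Q(h)\le Cr,\qquad \|h\|_1\le C\sqrt s\,r .
\end{equation}
\end{lemma}

The second lemma concerns the weights. Let $\Gamma_{jk}=\av(w_{ij}z_{ik})$. Let $\bar u^j$ minimize \eqref{eq:node} with $(a_i,z_i)$ replaced by $(1,\bar z_i)$, so that $\bar u^j$ is a function of the clean features alone.

\begin{lemma}\label{lem:weights}
There is $D=D(K)$ such that, on the event of Lemma~\ref{lem:design}, the minimizers $u^j$ and $\bar u^j$ exist, $\|u^j\|_1\le8Ms$, and
\begin{equation}\label{eq:balance}
\max_{j,k}|\Gamma_{jk}-1_{\{j=k\}}|\le\frac1{4s}.
\end{equation}
If also $n\ge C_0s^4\ell$, then for every $j$,
\begin{equation}\label{eq:stable}
Q(u^j-\bar u^j)\le Cr,\qquad \|u^j-\bar u^j\|_1\le Csr .
\end{equation}
\end{lemma}

The third lemma says that the loss measures the sup-norm distance to $\beta$.

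\begin{lemma}\label{lem:loss}
With probability at least $1-8e^{-\ell}$, for all $b\in\R^p$,
\begin{equation}\label{eq:loss}
\big|L_I(b)-\|b-\beta\|_\infty\big|\le\lmin+\frac{\|b-\beta\|_1}{4s}.
\end{equation}
\end{lemma}

There are $B_1+2B_2$ resamples, so \eqref{eq:loss} holds for all of them with probability at least $1-\delta$. We work on that event.

\emph{Part (a).} Let $b$ be the solution for a resample $I$ and a parameter $\lambda\ge\lmin$, and put $d=b-\beta$. By \eqref{eq:loss}, $\beta$ is feasible. Hence $\|b\|_1\le\|\beta\|_1$, which gives $\|d\|_1\le2\|d_S\|_1\le2s\|d\|_\infty$. Applying \eqref{eq:loss} to $b$ yields $\|d\|_\infty\le2\lambda+\frac12\|d\|_\infty$, that is, $\|d\|_\infty\le4\lambda$. So every recorded set lies in $S$ and contains each $j$ with $|\beta_j|>8\lambda$. The same is true of their intersection.

\emph{Parts (b) and (c).} By (a), every fit in the estimation module is supported in $S$. For $b$ supported in $S$, \eqref{eq:loss} gives
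\[
\tfrac34\|b-\beta\|_\infty-\lmin\le L_I(b)\le\tfrac54\|b-\beta\|_\infty+\lmin .
\]
Fix a pair $(T,E)$. The restriction of $\beta$ to $\hat S_{\lmin}$ is within $8\lmin$ of $\beta$ in sup norm, so its training loss is at most $11\lmin$. The fit on $\hat S_{\lmin}$ therefore has sup-norm error at most $16\lmin$ and evaluation loss at most $21\lmin$. The kept fit has no larger evaluation loss, so its error is at most $\frac43\cdot22\lmin<30\lmin$.

Averaging gives $\supp(\hat\beta)\subseteq S$ and $\|\hat\beta-\beta\|_\infty\le30\lmin$. This proves (b). Part (c) follows from $|S|\le s$ and (A3). \qed

\subsection{Proof of Lemma~\ref{lem:design}}
\label{sec:l1}

\emph{Clipping and filtering.} The number of rows clipped on $S$ is binomial, with mean at most $nsK^4\gamma^2=K^4s\ell$. By Chernoff's bound it is at most $3K^4s\ell$ with probability at least $1-e^{-\ell}$. Hence $\av(1_{\{i\in\mathcal B\}})\le Cr^2$.

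Next, $|\bar x_{ij}\bar x_{ik}-\bar z_{ij}\bar z_{ik}|\le\gamma(\bar x_{ij}^4+\bar x_{ik}^4)$, and the right side has mean at most $2K^4\gamma$. The products $\bar z_{ij}\bar z_{ik}$ are bounded by $1/\gamma$ and have variance at most $K^4$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:cov}
\max_{j,k}|\av(\bar z_{ij}\bar z_{ik})-\Sigma_{jk}|\le C_1\gamma .
\end{equation}
This defines $C_1$.

By (A3) and \eqref{eq:blocks}, $(v^T\Sigma v)^{1/2}\le K(\|v\|_2+\|v\|_1/\sqrt m)$. Together with \eqref{eq:cov}, this bounds the second term of $Q(v)^2$. If $\eps=0$, the first term equals the second. If $\eps>0$, the constraint of the filter bounds it by $K^2\|v\|_2^2+C_1\gamma\|v\|_1^2$. This proves \eqref{eq:Q}.

If $\eps>0$, then \eqref{eq:cov} and $\Sigma\preceq K^2\mathrm{Id}$ show that the indicator of the uncorrupted rows is feasible for the filter. So in all cases $\av(1-a_i)\le K\eps$. The numbers $d_i=1-a_i1_{\{i\notin\mathcal B\}}\in[0,1]$ therefore satisfy $\av(d_i)\le Cr^2$. Now
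\[
\av(a_if_i)-\av(\bar f_i)=\av(1_{\{i\in\mathcal B\}}a_if_i)-\av(d_i\bar f_i).
\]
The first case of \eqref{eq:transfer} is immediate, and the second follows from the Cauchy--Schwarz inequality.

\emph{The lower bound.} Let $\|v\|_2=1$ and $\|v\|_1\le Ds$. By \eqref{eq:blocks}, the leading block satisfies $\frac12\le\|v^1\|_2\le1$. Since
\[
K^3\phi(t)\ge\min\{|t|,K^3\}\ge|t|-\frac{t^2}{4K^3},
\]
(A3) gives $\E\phi(\bar x_i^Tv^1)\ge1/(4K^4)$. Also
\[
\E|\bar x_i^T(v-v^1)|\le KD/\sqrt{C_0},\qquad \E|(\bar x_i-\bar z_i)^Tv|\le DsK^4\gamma^{3/2}.
\]
The function $\phi$ is $1$-Lipschitz and $\xi_i$ is independent of $\bar x_i$, so
\[
\E\big[1_{\{|\xi_i|\le1\}}\phi(\bar z_i^Tv)\big]\ge2\kappa-CD/\sqrt{C_0}.
\]
By \eqref{eq:unif}, contraction and \eqref{eq:rad}, with probability at least $1-e^{-\ell}$ the corresponding average is within $CDs\gamma$ of this mean, for all such $v$. Inserting the factors $1-d_i$ lowers the average by at most $Cr^2$. For large $C_0$ the total loss is at most $\kappa$, which proves \eqref{eq:sb}.

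\emph{The pilot.} Let $F(b)=\av(a_i\rho(y_i-z_i^Tb))$. The vectors $\psi(\xi_i)\bar z_i$ are centered, by (A1). Bernstein's inequality gives $\|\av(\psi(\xi_i)\bar z_i)\|_\infty\le C\gamma$ with probability at least $1-e^{-\ell}$. By \eqref{eq:transfer}, \eqref{eq:Q} and \eqref{eq:small}, for all $v$,
\[
|\nabla F(\beta)^Tv|\le C\gamma\|v\|_1+CrQ(v)\le\frac\mu2\big(\sqrt s\|v\|_2+\|v\|_1\big),\qquad \mu=\frac{C_2r}{\sqrt s}.
\]
This defines $C_2$.

We may assume $h\ne0$. Put $v=-h/\max\{1,\|h\|_2\}$. By convexity, the penalized objective is no larger at $\beta+v$ than at $\beta$. Since $\|\beta\|_1-\|\beta+v\|_1\le2\sqrt s\|v\|_2-\|v\|_1$, we get
\begin{equation}\label{eq:basic}
0\le F(\beta+v)-F(\beta)-\nabla F(\beta)^Tv\le\frac\mu2\big(5\sqrt s\|v\|_2-\|v\|_1\big).
\end{equation}
Thus $\|v\|_1\le5\sqrt s\|v\|_2$, and \eqref{eq:sb} applies to $v/\|v\|_2$.

Every row contributes a non-negative amount to the middle expression in \eqref{eq:basic}. For $|\xi|\le1$,
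\[
\rho(\xi-t)-\rho(\xi)+\psi(\xi)t\ge\tfrac12\psi'(2)\phi(t)^2 .
\]
Also $\phi(ct)\ge c\phi(t)$ for $0\le c\le1$. By \eqref{eq:sb} and Cauchy--Schwarz, the rows in $G$ contribute at least $\frac12\psi'(2)\kappa^2\|v\|_2^2$. Hence $\|v\|_2\le Cr<1$, so $v=-h$. The cone inequality and \eqref{eq:Q} now give \eqref{eq:pilot}. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

\emph{Existence and balance.} We claim that for all $u$,
\[
2\|u\|_2\le M\av(a_i|z_i^Tu|)+\frac{\|u\|_1}{8s}.
\]
This is trivial if $\|u\|_1\ge16s\|u\|_2$. Otherwise it follows from \eqref{eq:sb} and $M\kappa=2$. Since $\rho(t)\ge|t|-1$, the objective \eqref{eq:node} is at least $\|u\|_2+\|u\|_1/(8s)-M$. It vanishes at $u=0$. So a minimizer exists, and
\begin{equation}\label{eq:unorm}
\|u^j\|_2\le M,\qquad \|u^j\|_1\le8Ms .
\end{equation}
The optimality condition is
\begin{equation}\label{eq:kkt}
M\av\big(a_i\psi(z_i^Tu^j)z_i\big)=e_j-\frac{\zeta}{4s},\qquad \zeta\in\partial\|u^j\|_1,
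\end{equation}
where $e_j$ is the $j$th basis vector. This gives \eqref{eq:balance}. Since $z_i=\bar z_i$ on $G$, \eqref{eq:sb} also gives $\av(\phi(\bar z_i^Tv))\ge\kappa$. So the same argument applies to $\bar u^j$.

\emph{Sparsity.} Now let $n\ge C_0s^4\ell$, so that $s\theta\le2C_0^{-1/4}$. Let $A=\supp(u^j)\setminus\{j\}$. By \eqref{eq:kkt}, $|\Gamma_{jk}|=1/(4s)$ for $k\in A$. Let $v$ have entries $\operatorname{sign}(\Gamma_{jk})$ on $A$ and zero elsewhere. Then
\[
\frac{|A|}{4s}=(\Gamma v)_j\le MQ(v)\le C\big(\sqrt{|A|}+\theta|A|\big).
\]
For large $C_0$ we have $C\theta\le1/(8s)$. Hence $u^j$, and likewise $\bar u^j$, has at most $C_*s^2$ non-zero entries, where $C_*$ depends only on $K$. We fix $D=\max\{16,\sqrt{2C_*}\}$.

\emph{Stability.} Write $u=u^j$, $\bar u=\bar u^j$ and $v=u-\bar u$. Then $\|v\|_1\le Ds\|v\|_2$, so $Q(v)\le C\|v\|_2$. Subtracting the two optimality conditions and using monotonicity of the subdifferential gives
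\[
\av\big(a_i\psi(z_i^Tu)z_i^Tv\big)\le\av\big(\psi(\bar z_i^T\bar u)\bar z_i^Tv\big).
\]
Applying \eqref{eq:transfer} to the left side, we obtain
\begin{equation}\label{eq:mono}
\av\big([\psi(\bar z_i^Tu)-\psi(\bar z_i^T\bar u)]\,\bar z_i^Tv\big)\le Cr\|v\|_2 .
\end{equation}
By \eqref{eq:Q} and \eqref{eq:unorm}, $Q(u)$ and $Q(\bar u)$ are at most $C$. By Chebyshev's inequality there is $R=R(K)$ such that the set
\[
J=\{i\in I:|\bar z_i^Tu|\le R,\ |\bar z_i^T\bar u|\le R\}
\]
omits at most a fraction $\kappa/2$ of $I$. Since $\phi\le1$, \eqref{eq:sb} gives $\av(1_{\{i\in J\}}|\bar z_i^Tv|)\ge\kappa\|v\|_2/2$.

All summands in \eqref{eq:mono} are non-negative, and those in $J$ are at least $\psi'(R)(\bar z_i^Tv)^2$. So the left side of \eqref{eq:mono} is at least $\psi'(R)\kappa^2\|v\|_2^2/4$. Hence $\|v\|_2\le Cr$, and \eqref{eq:stable} follows. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}
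\label{sec:l3}

We work on the event of Lemma~\ref{lem:design} and on at most four further events, each of probability at least $1-e^{-\ell}$. The triangle inequality gives $\big|L_I(b)-\|\Gamma(b-\beta)\|_\infty\big|\le L_I(\beta)$. In view of \eqref{eq:balance} and \eqref{eq:small}, it is enough to show that
\begin{equation}\label{eq:goal}
L_I(\beta)\le C(\gamma+r^2),
\end{equation}
and then to choose $C_3$ accordingly.

\emph{Expansion.} Put $g_j=\av(w_{ij}\psi(\hat\xi_i))$, so that $L_I(\beta)=\max_j|g_j/\hat\alpha-(\Gamma h)_j|$. Let
\[
\alpha=\E\psi'(\xi_i)\ge\psi'(1)/K,\qquad \chi_i=\psi'(\xi_i)-\alpha .
\]
Both $\psi(\xi_i)$ and $\chi_i$ are centered and bounded by $1$.

Outside $\mathcal B$ we have $\hat\xi_i=\xi_i+z_i^Th$. Because $w_{ij}$ and $\psi$ are bounded, substituting $\xi_i+z_i^Th$ for $\hat\xi_i$ in \emph{every} row changes $g_j$ by $O(r^2)$. We then expand $\psi$ around $\xi_i$. Since $|w_{ij}|\le Ma_i$, the second-order remainder is at most $MQ(h)^2=O(r^2)$. Thus
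\begin{equation}\label{eq:expand}
g_j=\alpha(\Gamma h)_j+N_j+N_j'+O(r^2),
\end{equation}
where
\[
N_j=\av\big(w_{ij}\psi(\xi_i)\big),\qquad N_j'=\av\big(w_{ij}\chi_i\,z_i^Th\big).
\]
By \eqref{eq:transfer}, \eqref{eq:pilot} and Hoeffding's inequality,
\[
\hat\alpha=\av\big(\psi'(\xi_i+\bar z_i^Th)\big)+O(r^2)=\alpha+O\big(\gamma+Q(h)+r^2\big)=\alpha+O(r).
\]
In particular $\hat\alpha\ge\alpha/2$. Moreover $|(\Gamma h)_j|\le MQ(h)=O(r)$, so $\alpha$ can be replaced by $\hat\alpha$ in \eqref{eq:expand}. Therefore \eqref{eq:goal} follows once we show
\begin{equation}\label{eq:noise}
\max_j\big(|N_j|+|N_j'|\big)\le C(\gamma+r^2).
\end{equation}
We will use that $\gamma\|h\|_1\le C\sqrt s\,\gamma r\le Cr^2$ and that $Q(e_k)\le C$ for all $k$.

\emph{Case (A2)(i).} The weights depend only on the observed design, which is independent of the noise. Condition on that design and apply Hoeffding's inequality with a union bound. For all $j$ and $k$,
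\[
|N_j|\le C\gamma,\qquad |\av(w_{ij}z_{ik}\chi_i)|\le C\gamma\,\av(w_{ij}^2z_{ik}^2)^{1/2}\le C\gamma\,MQ(e_k).
\]
So $|N_j'|\le C\gamma\|h\|_1\le Cr^2$, and \eqref{eq:noise} holds.

\emph{Case (A2)(ii).} Now the weights may depend on the noise. We first pass to the clean rows. By \eqref{eq:transfer} and \eqref{eq:pilot},
\begin{equation}\label{eq:clean}
\frac{N_j}M=\av\big(\psi(\bar z_i^Tu^j)\psi(\xi_i)\big)+O(r^2),\qquad
\frac{N_j'}M=\av\big(\psi(\bar z_i^Tu^j)\chi_i\,\bar z_i^Th\big)+O(r^2).
\end{equation}

Suppose first that $n\ge C_0s^4\ell$. Put $v=u^j-\bar u^j$ and $t_{ij}=\bar z_i^T\bar u^j$. Expanding $\psi$ around $t_{ij}$ gives
\begin{align*}
N_j/M&=\av\big(\psi(t_{ij})\psi(\xi_i)\big)+\av\big(\psi'(t_{ij})\psi(\xi_i)\bar z_i\big)^Tv+O\big(Q(v)^2+r^2\big),\\
N_j'/M&=\av\big(\psi(t_{ij})\chi_i\bar z_i\big)^Th+O\big(Q(v)Q(h)+r^2\big).
\end{align*}
The $t_{ij}$ depend only on the clean features. Conditionally on those, Hoeffding's inequality bounds each of the three averages by $C\gamma$ in sup norm, for all $j$. By \eqref{eq:stable},
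\[
|N_j|+|N_j'|\le C(\gamma+\gamma sr+r^2).
\]
Since $s^2\gamma\le1$, we have $\gamma sr\le s^2\gamma^2+r^2\le\gamma+r^2$. This gives \eqref{eq:noise}.

Otherwise $n\ge C_0s^2\ell/\eps^2$, so $s\gamma\le\eps\le r^2$. Since $|t-\psi(t)|\le t^2$, we may replace $\bar z_i^Th$ by $\psi(\bar z_i^Th)$ in \eqref{eq:clean} at a cost $O(r^2)$. Both $\|u^j\|_1$ and $\|h\|_1$ are at most $Cs$. It is therefore enough to bound the averages of
\[
\psi(\bar z^Tu)\psi(\xi)\quad\text{and}\quad\psi(\bar z^Tu)\psi(\bar z^Tv)\chi
\]
uniformly over $\|u\|_1,\|v\|_1\le Cs$. These functions are centered and bounded by $1$. Both classes have $\mathfrak R\le Cs\gamma$, by \eqref{eq:rad} and contraction. For the second class, use $4fg=(f+g)^2-(f-g)^2$ and the fact that squaring is Lipschitz on $[-2,2]$. By \eqref{eq:unif}, both suprema are at most $Cs\gamma\le Cr^2$. This proves \eqref{eq:noise}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
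\label{sec:low}

The proof combines the standard coupling and Fano arguments. Take $\sigma=1$. Let $P_A$ be the law of the clean data when $\beta$ equals $t$ on $A$ and zero elsewhere. We claim that for every $A$ with $|A|=s-1$,
\begin{equation}\label{eq:claim}
\frac1{p-s+1}\sum_{j\notin A}P_{A\cup\{j\}}(\hat b_j\ne0)\le\frac12 .
\end{equation}

Suppose $t=\eps/4$. Given the features, the laws of the $i$th response under $P_A$ and $P_{A\cup\{j\}}$ are within total variation distance $t|\bar x_{ij}|$. So the two data sets can be coupled to have the same features and to differ in at most $nt$ responses in expectation. By Markov's inequality, they differ in more than $\eps n$ responses with probability at most $1/4$. Let the truth be $P_A$, and let the adversary substitute the second data set whenever the budget allows. Then $\hat b_j\ne0$ is a false positive, so $P_{A\cup\{j\}}(\hat b_j\ne0)\le\frac14+\frac14$.

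Suppose instead $t^2=\log p/(16n)$. The Kullback--Leibler divergence of $P_{A\cup\{j\}}$ from $P_A$ is $nt^2/2=(\log p)/32$. The events $\mathcal E_j=\{j\in\supp\hat b\subseteq A\cup\{j\}\}$, for $j\notin A$, are disjoint. Fano's inequality and $p\ge\max\{2s,64\}$ give
\[
\frac1{p-s+1}\sum_{j\notin A}P_{A\cup\{j\}}(\mathcal E_j)\le\frac{(\log p)/32+\log2}{\log(p/2)}\le\frac14 .
\]
By the hypothesis on $\hat b$, $P_{A\cup\{j\}}(\hat b_j\ne0)\le P_{A\cup\{j\}}(\mathcal E_j)+\frac14$. This proves \eqref{eq:claim}.

Averaging \eqref{eq:claim} over $A$ shows that, for some support of size $s$, the expected number of missed coefficients is at least $s/2$. That number never exceeds $s$, so it is at least $s/4$ with probability at least $1/3$. \qed

\end{document}
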